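# Critical values and the exact consistency threshold for binary segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary segmentation tests for breakpoints on segments whose ends were chosen from the same data, so the null distribution of its first test does not apply to the later ones. We study the version that maximises the CUSUM statistic over all split points. For independent observations that are Gaussian with known variance, or gamma with known shape at least one, we give critical values that depend only on the segment length and the level. They are valid in finite samples at every stage, conditionally on the earlier splits. In the Gaussian case they are bounded by those of a *three-dimensional* CUSUM statistic, and the dimension cannot be lowered. Suppose that the mean has $N\ge1$ breakpoints at fixed rescaled positions, with jumps of order $T^{-\beta}$, $0<\beta<1/2$, and that the squared threshold is $2\log\log T+3\log\log\log T+x$. Then the probability of finding exactly $N$ breakpoints tends to $\exp(-8\beta N\pi^{-1/2}e^{-x/2})$. It tends to zero if the first-stage critical value of any fixed level is reused. On Gaussian white noise with that critical value, a first false alarm sets off a number of further ones that grows as a random power of $\log T$, and we find the limit law of the exponent.

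**keywords:** binary segmentation, breakpoint detection, Brownian excursion, Darling–Erdős theorem, multiplicative model, selective inference.

## 1 Introduction

A long record seldom keeps the same level or variability throughout, and it is common to divide it into stretches on which a simple model holds. Binary segmentation is among the oldest and most widely used ways of doing so. It splits the data where a CUSUM statistic is largest, provided that the statistic exceeds a critical value, and then treats each part in the same way. The critical value decides how many breakpoints are reported.

The first test is well understood. Its null distribution follows from the theorem of Darling and Erdős (1956); see Yao and Davis (1986), Horváth (1993) and Csörgő and Horváth (1997). For $T$ Gaussian observations, the square of its critical value is $2\log\log T+\log\log\log T+O(1)$. The recursive procedure goes back to Scott and Knott (1974) and Vostrikova (1981), and Inclán and Tiao (1994) and Chen and Gupta (1997) adapted it to changes in variance. As Cho and Fryzlewicz (2012) point out, the later tests are hard to calibrate because the earlier splits are random.

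One response has been to use a threshold large enough for the selection not to matter. Venkatraman (1992) proved consistency with thresholds growing as a power of $T$. Cho and Fryzlewicz (2012) did so for multiplicative sequences and wavelet periodograms, with a balance condition on the splits and constants chosen by simulation. Fryzlewicz (2014) showed that $\log^pT$ with $p>1/2$ suffices when the breakpoints are of order $T$ apart. Bai (1997) kept the usual limit distribution by excluding a fixed fraction at both ends of every segment.

A second response is to control many intervals simultaneously, which leads to different algorithms (Frick, Munk and Sieling (2014), Fang, Li and Siegmund (2020), Verzelen et al. (2023)). A third is to condition on the selection. Hyun et al. (2021) and Jewell, Fearnhead and Witten (2022) test single contrasts after binary segmentation. Closest to our first result, Fithian et al. (2015) obtain valid tests along a greedy path by sampling from the conditional law, which depends on the data and changes at each stage. For regression trees, splits that noise produces near the ends of a segment are studied by Cattaneo, Klusowski and Tian (2022) and Xu, Cai and Tan (2026).

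Our aim is to calibrate the unmodified algorithm with critical values that depend on the segment length alone, and to find out how large they must be. We have three results.

- For independent Gaussian data with known variance, or gamma data with known shape at least one, a cyclic rotation of simulated noise gives critical values that are valid at every stage in finite samples (Theorem 1).
- For Gaussian data with finitely many well separated and polynomially small jumps, we find the exact threshold at which the algorithm becomes consistent (Theorem 2). It is the threshold of a three-dimensional CUSUM statistic.
- For Gaussian white noise and thresholds $\zeta$ with $\liminf\zeta^2/\log\log T>1$, we determine the logarithm of the number of false breakpoints to first order (Theorem 3).

The dimension three has a classical source. Near its maximum, a Brownian path looks like a three-dimensional Bessel process (Williams (1974)), and every split is made at a maximum. We show that, up to a factor of two in probability, no sequence of splits does more harm than this, and that the harm does occur.

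Section 2 defines the models and the rotated statistic. Section 3 describes the algorithm, states the results and discusses the choice of threshold. The proofs are in the Appendix.

## 2 Piecewise constant models and the rotated statistic

**Definition 1.** We observe $Y_1,\dots,Y_T$ from one of the following models, where $f$ is deterministic and the $Z_t$ are i.i.d.

- (G) $Y_t=f_t+Z_t$, with $Z_t$ standard normal.
- (M) $Y_t=f_tZ_t$, with $f_t>0$ and $Z_t$ gamma with known shape at least one.

A breakpoint is an index $t$ with $f_t\ne f_{t+1}$.

Let $S_t=Y_1+\dots+Y_t$. For a segment $I=(s,e]$ of length $n=|I|$ and sample mean $\bar Y_I$, put
$$W_I(t)=S_t-S_s-(t-s)\bar Y_I,\qquad g_I(t)=\sqrt{(t-s)(e-t)/n},\qquad h_I(t)=\min(t-s,e-t).$$
We call $W_I$ the bridge of $I$. The function $g_I$ is concave, and $h_I/2\le g_I^2\le h_I$. The CUSUM statistic and its maximum are
$$\mathbb Y_I(t)=W_I(t)/g_I(t),\qquad M(I)=\max_{s<t<e}|\mathbb Y_I(t)|.$$
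The maximiser is almost surely unique. The test statistic is $\mathcal T(I)=M(I)$ in model (G). In model (M) it is $\mathcal T(I)=M(I)/\bar Y_I$, normalised as in Cho and Fryzlewicz (2012).

**Definition 2.** Draw $Z_1,\dots,Z_n$, and let $k\in\{0,\dots,n-1\}$ minimise their bridge. The *rotated statistic* $\mathcal T_n^*$ is $\mathcal T$ computed from $Z_{k+1},\dots,Z_n,Z_1,\dots,Z_k$. We write $c(n,\alpha)$ for the smallest $z$ with $2\mathbf P(\mathcal T^*_n>z)\le\alpha$.

One draw of $\mathcal T_n^*$ takes $O(n)$ operations and does not involve the data. We also write $M_n^{(3)}$ for the maximum Euclidean norm of the CUSUM statistic of $n$ independent standard normal vectors in $\mathbb R^3$.

We use two known facts about extremes (Darling and Erdős (1956), Horváth (1993), Csörgő and Horváth (1997, Appendix A.3)). Let $O_d(v)$ be the norm of $d$ independent centred stationary Gaussian processes with covariance $e^{-|v|/2}$. If $B$ is a $d$-dimensional Brownian bridge on $[0,n]$, then $\|B(t)\|/g_{(0,n]}(t)$ has the law of $O_d(\log\{t/(n-t)\})$ as a process. For $d\in\{1,3\}$, let
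$$\lambda_d(z)=z^d\phi(z),$$
where $\phi$ is the standard normal density. As $z\to\infty$,
$$\mathbf P\Big(\max_{[0,L]}O_d>z\Big)\le(1+o(1))(L+1)\lambda_d(z)\quad\text{uniformly in }L>0,\tag{1}$$
$$\mathbf P\Big(\max_{[0,L]}O_d\le z\Big)\to e^{-x}\quad\text{if }L\lambda_d(z)\to x\in[0,\infty].\tag{2}$$
Changing $z$ by $o(1/z)$ affects neither statement. In model (G), the first test has asymptotic level $\alpha$ when its critical value $\zeta$ satisfies
$$2\lambda_1(\zeta)\log T\to-\log(1-\alpha).\tag{3}$$

## 3 Binary segmentation algorithm

### 3.1 Algorithm

**Step 1.** Start with the segment $(0,T]$.

**Step 2.** Take an unexamined segment $I=(s,e]$ with $|I|\ge2$, and find the maximiser $b$ of $|\mathbb Y_I|$.

**Step 3.** If $\mathcal T(I)$ exceeds the critical value for $I$, record $b$ and replace $I$ by $(s,b]$ and $(b,e]$. Otherwise declare $I$ terminal.

**Step 4.** Repeat Steps 2–3 until no segment remains to be examined.

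The number of recorded points is $\widehat N$. When all the critical values equal $\zeta$, we call $\zeta$ the threshold.

### 3.2 Critical values at every stage

The *history* of a segment $I$ consists of the splits that led to it and the values $S_t$ at all $t$ outside its interior. Let $m(I)$ denote $M(I)$ computed from $f$ in place of $Y$.

**Theorem 1.** *Assume (G) or (M), with any $f$. Let $I$ be a segment of length $n\ge2$ produced by the algorithm, and let $z>0$.*

*(i) If $f$ is constant on $I$, then*
$$\mathbf P\{\mathcal T(I)>z\mid\text{history of }I\}\le2\mathbf P(\mathcal T_n^*>z).$$

*(ii) In model (G), $\mathbf P(\mathcal T_n^*>z)\le\mathbf P(M_n^{(3)}>z)$. Moreover, whether or not $f$ is constant on $I$,*
$$\mathbf P\{M(I)>2m(I)+z\mid\text{history of }I\}\le2\mathbf P(M_n^{(3)}>z).$$

Call a split *false* if $f$ is constant on the segment being split. Let $\widehat N_0$ count the false splits, and put $\widehat N_1=\widehat N-\widehat N_0$. A split that is not false need not be close to a breakpoint.

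**Corollary 1.** *Assume (G) or (M), with any $f$ and $T$.*

*(i) With critical values $c(|I|,\alpha|I|/T)$, we have $\mathbf P(\widehat N_0>0)\le\alpha$.*

*(ii) With critical values $c(|I|,\alpha)$ and $\alpha<1/2$, we have $\mathbb E\widehat N_0\le\alpha(1+\mathbb E\widehat N_1)/(1-2\alpha)$.*

The allocation of levels in (i) is that of Meinshausen (2008).

By Theorem 1 and (1), a threshold whose square is $2\log\log T+3\log\log\log T+C(\alpha)$ has level $\alpha$ at every stage in model (G), for large $T$. The coefficient 3 is already needed at the second stage.

**Proposition 1.** *Assume (G) with constant $f$. Let $I$ be the longer of the two parts into which the maximiser of $|\mathbb Y_{(0,T]}|$ divides the data. If $\lambda_3(\zeta)\log T\to\infty$, then $\mathbf P\{M(I)>\zeta\}\to1$.*

### 3.3 Consistency of detected breakpoints

**Assumption 1.** Model (G) holds with $f_t=\kappa f^0(t/T)$, where $\kappa=T^{-\beta}$ and $0<\beta<1/2$. Here $f^0$ is a fixed left-continuous step function with $N\ge1$ jumps, at $0<\nu_1<\dots<\nu_N<1$.

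**Theorem 2.** *Suppose that Assumption 1 holds, that the threshold satisfies $2\le\zeta=o(\kappa\sqrt T)$, and that $\lambda_3(\zeta)\log T\to\tau\in[0,\infty]$. Then $\mathbf P(\widehat N\ge N)\to1$ and*
$$\mathbf P(\widehat N=N)\to\exp(-4\beta N\tau).$$

If $\zeta^2=2\log\log T+3\log\log\log T+x$, then $\tau=2\pi^{-1/2}e^{-x/2}$. So, in the stated range of thresholds, $\widehat N$ is consistent if and only if
$$\zeta^2-2\log\log T-3\log\log\log T\to\infty.$$
Since $\lambda_3(\zeta)=\zeta^2\lambda_1(\zeta)$, the first-stage critical value (3) has $\tau=\infty$ for every fixed $\alpha\in(0,1)$. Reusing it overestimates $N$ with probability tending to one.

### 3.4 Number of false breakpoints

Each split exposes two new ends. If its shorter part has length $H$, then each end produces further splits at distances between $1$ and $H$, at rate $\lambda_3(\zeta)$ per unit of log-distance. Those splits behave in the same way. This suggests a branching process with growth rate $2\lambda_3(\zeta)$, and the next theorem confirms that rate.

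**Theorem 3.** *Assume (G) with constant $f$. Suppose that $\liminf\zeta^2/\log\log T>1$ and $2\lambda_1(\zeta)\log T\to\ell\in(0,\infty]$. Then*
$$\frac{\log(1+\widehat N)}{2\lambda_3(\zeta)\log T}\to(1-E/\ell)_+$$
*in distribution, where $E$ is standard exponential and $E/\infty=0$.*

When $\ell=0$, (1) gives $\mathbf P(\widehat N=0)\to1$. For the critical value (3), we have $\ell=-\log(1-\alpha)$, and the theorem reads
$$\log(1+\widehat N)/\log\log T\to2(\ell-E)_+.$$
Thus nothing is detected with limiting probability $1-\alpha$, and otherwise the number of false breakpoints grows as a power of $\log T$. In particular, $\mathbf P(\widehat N=k)\to0$ for each fixed $k\ge1$.

### 3.5 Choice of the critical values

The values $c(n,\alpha)$ involve no asymptotics and can be tabulated once, so they are the ones to use in practice. Theorems 2 and 3 show why a correction is needed. They involve iterated logarithms, and we do not offer them as numerical approximations.

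The results have limits. Independence is used throughout, and Theorems 2 and 3 concern model (G) only. Model (M) includes sums of two independent squared Gaussian variables with a common variance. It does not include the autocorrelated $\chi^2_1$ wavelet periodograms of Cho and Fryzlewicz (2012). Finally, the proofs use the fact that Step 2 maximises over all split points, so they do not cover versions with a balance condition.

## Appendix A. The proof of Theorem 1

It is convenient to go on splitting, regardless of the tests, until every segment has length one. We call these splits *cuts*. The *size* of the cut $b$ of $I$ is $h_I(b)$. A cut is *accepted* if the algorithm records it.

Make the cuts $b_1,b_2,\dots$ one at a time, and let $\mathcal F_k$ be generated by $S_T$ and $(b_j,S_{b_j})$, $j\le k$. The next segment to be cut may be chosen by any $\mathcal F_k$-measurable rule. Whether $b_k$ is accepted is $\mathcal F_k$-measurable.

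Lemma 1 identifies the effect of selection, Lemma 2 is a standard comparison principle, and Lemma 3 applies it to Gaussian bridges. We write $\preceq$ for stochastic domination in the coordinatewise order.

**Lemma 1.** *Given $\mathcal F_k$, the bridges of the $k+1$ current segments are independent. The bridge of $I=(s,e]$ has its original law given $S_e-S_s$, conditioned on $\underline w\le W_I\le\overline w$. The barriers are determined by the cuts that led to $I$, and they satisfy $\underline w\le0\le\overline w$.*

**Proof.** Fix a possible sequence of cuts $b_1,\dots,b_k$ of segments $I_1,\dots,I_k$, and condition on $S_T,S_{b_1},\dots,S_{b_k}$. The bridges of the resulting segments are then independent, and the numbers $M_j=|\mathbb Y_{I_j}(b_j)|$ are fixed. Apart from a null set, each $b_j$ is the maximiser in $I_j$ exactly when
$$|W_{I_j}(t)|\le M_jg_{I_j}(t)\qquad\text{for all }t\in I_j,\ j\le k.$$
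At the cut points, these inequalities involve only the values conditioned on. On a current segment $I\subset I_j$ we have $W_{I_j}=W_I+l_j$, with $l_j$ a fixed affine function. The remaining inequalities therefore separate over the current segments, with
$$\overline w=\min_{j:\,I\subset I_j}(M_jg_{I_j}-l_j),\qquad\underline w=\max_{j:\,I\subset I_j}(-M_jg_{I_j}-l_j).$$
Finally, $|l_j|\le M_jg_{I_j}$ at both ends of $I$, and hence throughout $I$, because $g_{I_j}$ is concave. $\square$

A kernel $K\ge0$ is TP$_2$ if $K(x,y)K(x',y')\le K(x\wedge x',y\wedge y')K(x\vee x',y\vee y')$. This holds for $K(x,y)=p(y-x)$ whenever $p$ is log-concave.

**Lemma 2.** *Let $K_1,\dots,K_n$ be TP$_2$ and fix $x_0,x_n$. Consider the law on $\mathbb R^{n-1}$ with density proportional to $\prod_tK_t(x_{t-1},x_t)$ between two barriers. Provided that the laws concerned exist, it increases stochastically when $x_0$, $x_n$ or the barriers are raised, or when the density is multiplied by a nonnegative increasing function. It decreases when the multiplier is decreasing.*

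**Proof.** If two densities satisfy $p_1(x)p_2(y)\le p_1(x\wedge y)p_2(x\vee y)$ for all $x,y$, then $p_1\preceq p_2$ (Preston (1974), Karlin and Rinott (1980)). In each case this inequality holds factor by factor. $\square$

Comparisons of this kind are a standard tool for conditioned bridges; see Corwin and Hammond (2014).

Let $G_n^+$ be the bridge of $n$ standard normal variables, conditioned to be nonnegative. Let $\rho_n$ be a Brownian excursion of length $n$, which has the law of the norm of a three-dimensional Brownian bridge. The comparisons below are at integer times.

**Lemma 3.** *(i) $G_n^+\preceq\rho_n$.*

*(ii) For $a\ge1$, there is a coupling in which $G_n^+\ge\rho_n-a$ with probability at least $1-ne^{-2a^2}$.*

*(iii) Let $W$ be a standard Gaussian bridge plus a deterministic function $F$, conditioned to lie between any barriers $\underline w\le0\le\overline w$. If $|F|\le\psi$, where $\psi$ is concave and vanishes at $0$ and $n$, then $W\preceq2\psi+\rho_n$ and $-W\preceq2\psi+\rho_n$.*

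**Proof.** By the reflection principle, the density of $(\rho_n(1),\dots,\rho_n(n-1))$ with respect to the law of $G_n^+$ is proportional to
$$x_1x_{n-1}\,q(x),\qquad q(x)=\prod_{t=2}^{n-1}(1-e^{-2x_{t-1}x_t}).$$
This function is increasing, so (i) follows from Lemma 2.

For (ii), the kernel $\phi(x-y)(1-e^{-2xy})$ is proportional to $\phi(x)\phi(y)\sinh(xy)$. It is TP$_2$ for $x,y>0$, because $\partial_x\partial_y\log\sinh(xy)\ge0$. So Lemma 2 applies to $\rho_n$. Let $\mu$ be the law of $G_n^+ +a$ reweighted by $q$. As $1-ne^{-2a^2}\le q\le1$ on its support, reweighting changes the law by at most $ne^{-2a^2}$ in total variation. The density of $\mu$ with respect to $\rho_n$ is proportional to
$$\mathbf 1\{\min_tx_t\ge a\}\,\frac{e^{ax_1}}{x_1}\,\frac{e^{ax_{n-1}}}{x_{n-1}},$$
which is increasing for $a\ge1$. Hence $\rho_n\preceq\mu$.

For (iii), $W-F$ is a standard Gaussian bridge with lower barrier $\underline w-F\le\psi$. By Lemma 2 it is dominated by a standard Gaussian bridge conditioned to exceed $\psi$. Write the latter as $\psi+X$. Summation by parts shows that the density of $X$ with respect to $G_n^+$ is proportional to
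$$\exp\Big\{\sum_tx_t(\psi_{t+1}-2\psi_t+\psi_{t-1})\Big\}.$$
This is decreasing, so $X\preceq G_n^+\preceq\rho_n$. The same argument applies to $-W$. $\square$

We now prove Theorem 1. By the independence in Lemma 1, conditioning also on the bridges of the other segments leaves the law of $W_I$ unchanged. If $f$ is constant on $I$, the observations there have a common log-concave density. Raise $\underline w$ to $0$ and $\overline w$ to $\infty$. By Lemma 2, the probability that the signed statistic exceeds $z$ somewhere is at most the corresponding probability for a bridge conditioned only to be nonnegative.

Exactly one cyclic rotation of the sample has a nonnegative bridge, and rotations preserve the law of the sample. This is the cycle lemma (Spitzer (1956); see also Vervaat (1979)). So the conditioned bridge is the rotated bridge of Definition 2. Conditioning on the sum has no effect, since $W_I$ in model (G), and $W_I/\bar Y_I$ in model (M), are independent of the sum and have laws free of $f$. For negative exceedances we lower the barriers instead, and note that reversing the sample maps $W(t)$ to $-W(n-t)$. This proves (i).

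Part (ii) follows from Lemma 3(i), and from Lemma 3(iii) with $\psi=m(I)g_I$. $\square$

**Proof of Corollary 1.** Among the segments produced on which $f$ is constant, the maximal ones are disjoint, and being maximal is determined by the history. A false split requires one of them to be split. By Theorem 1 this has probability at most $\mathbb E\sum\alpha|I|/T\le\alpha$, where the sum is over the maximal segments.

For (ii), the algorithm produces $1+2\widehat N$ segments, and $f$ is nonconstant on at least $\widehat N_1$ of them. Hence $\mathbb E\widehat N_0\le\alpha(1+\mathbb E\widehat N_1+2\mathbb E\widehat N_0)$. $\square$

## Appendix B. The proof of Theorem 2

From now on model (G) holds, $T$ is large, $\Lambda=\log T$ and $\bar f=\max_t|f_t|$. Positive constants $c,C$ may change from line to line. Let
$$\Omega=\Big\{|Z_{s+1}+\dots+Z_t|\le3\sqrt{\Lambda(t-s)}\ \text{ for all }0\le s<t\le T\Big\}.$$
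Then $\mathbf P(\Omega^c)\le T^{-5/2}$. On $\Omega$, the noise contributes at most $6\sqrt{\Lambda h_I(t)}$ to $|W_I(t)|$ and at most $9\sqrt\Lambda$ to $|\mathbb Y_I(t)|$.

Lemma 4 shows that small changes to a segment hardly affect its CUSUM statistic. Lemma 5 describes the data next to a cut, and Lemma 6 locates the cuts that estimate breakpoints. Every statement about the left end of a segment has a mirror image, which we use without comment.

**Lemma 4.** *The following hold on $\Omega$.*

*(i) If $a\le s\le a+h/\Lambda^5$ and $e\ge a+\Lambda^5h$, then*
$$\big|\mathbb Y_{(s,e]}(a+h)-(S_{a+h}-S_a)/\sqrt h\big|\le C(\Lambda^{-2}+\bar f\sqrt h).$$

*(ii) Let $s'\le s<t<e\le e'$, with $s-s'\le(t-s)/\Lambda^5$ and $e'-e\le(e-t)/\Lambda^5$. Then the noise parts of $\mathbb Y_{(s,e]}(t)$ and $\mathbb Y_{(s',e']}(t)$ differ by at most $C\Lambda^{-2}$.*

**Proof.** Let $I=(s,e]$ and $I'=(s',e']$. In (i), $W_I(a+h)$ differs from $S_{a+h}-S_a$ by at most
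$$|S_s-S_a|+h|\bar Y_I|\le C(\Lambda^{-2}\sqrt h+\bar fh),$$
and $g_I(a+h)=\sqrt h\,(1+O(\Lambda^{-5}))$.

In (ii) we may take $f=0$. Then
$$W_{I'}(t)-W_I(t)=\{(e-t)W_{I'}(s)+(t-s)W_{I'}(e)\}/|I|.$$
Here $|W_{I'}(s)|\le6\Lambda^{-2}\sqrt{t-s}$ and $|W_{I'}(e)|\le6\Lambda^{-2}\sqrt{e-t}$, so the difference is at most $12\Lambda^{-2}g_I(t)$. Also $g_{I'}(t)/g_I(t)=1+O(\Lambda^{-5})$. $\square$

Let $b$ be the cut of $I=(s,e]$. Let $\sigma$ be the sign of $\mathbb Y_I(b)$, and put $\theta=\bar Y_I+\mathbb Y_I(b)g_I'(b)$. We have $\sigma W_I\le M(I)g_I$ with equality at $b$, and $g_I$ lies below its tangent at $b$. Therefore
$$\sigma\{S_t-S_b-\theta(t-b)\}\le0\qquad(s\le t\le e).\tag{4}$$
We say that the cut has *reach* $H$ if its size is at least $H$, $M(I)\ge1$, and $\max(|\theta|,\bar f)\le\Lambda/\sqrt H$. This is known as soon as the cut is made. Note that $|g_I'(b)|\le h_I(b)^{-1/2}$. So, when $f=0$ and $\Omega$ holds, every cut with size at least $H$ and $M(I)\ge1$ has reach $H$.

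**Lemma 5.** *Suppose that the cut $b=b_k$ has reach $H$.*

*(i) On $\Omega$, let $J$ be a segment with $b$ as an endpoint. If $t\in J$ is at distance $h$ from $b$, where $1\le h\le\min(H/\Lambda^{10},|J|/\Lambda^5)$, then $\sigma\mathbb Y_J(t)\le1$.*

*(ii) Let $\zeta\to\infty$ with $\zeta^2\le3\log\Lambda$. Let $H,h_1,h_2$ be deterministic, with $\Lambda^{10}\le h_1<h_2\le H/\Lambda^{10}$ and $\lambda_3(\zeta)\log(h_2/h_1)\to x\in(0,\infty)$. Put $n=\lceil H/\Lambda\rceil$ and*
$$\mathcal E^+=\big\{|S_{b+h}-S_b|>(\zeta+1/\Lambda)\sqrt h\ \text{ for some integer }h\in[h_1,h_2]\big\}.$$
*Then, uniformly in $k$, $H$ and the values conditioned on,*
$$\mathbf P\big\{\mathcal E^+\mid\mathcal F_k,\ S_t\text{ for }t\notin(b,b+n)\big\}\ge1-e^{-x}-o(1).$$
*The same holds for the mirror image $\mathcal E^-$ to the left of $b$.*

**Proof.** Part (i) follows from (4) and Lemma 4(i).

For (ii), suppose that $\sigma=1$; the other case follows by changing signs. For $0\le h\le n$, let
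$$V(h)=\theta h-(S_{b+h}-S_b)+\sum_{i=1}^h(f_{b+i}+\bar f).$$
This is a linear function minus the partial sums of the noise. By Lemma 1, it is conditionally a standard Gaussian bridge from $0$ to $V(n)$, held between two barriers. By (4), the lower barrier and $V(n)$ are nonnegative.

The value $W_I(b+h)=0$ satisfies the constraints imposed by the cut of $I$ and, by Lemma 1, by all earlier cuts. The upper barrier for $V(h)$ is therefore at least
$$M(I)\{g_I(b)+g_I'(b)h\}\ge g_I(b+h)\ge\sqrt H/2.$$
By Lemma 2, $V$ dominates $G_n^+$ conditioned to stay below $\sqrt H/2$. That condition has probability $1-o(1)$, by Lemma 3(i) and because $H/n\to\infty$. Lemma 3(ii) with $a=\sqrt\Lambda$ now gives a coupling in which $V\ge\rho_n-\sqrt\Lambda$ with probability $1-o(1)$.

By (2), with probability $1-e^{-x}-o(1)$ there is a real $h\in[h_1,h_2]$ with
$$\rho_n(h)>(\zeta+2/\Lambda)\sqrt{h(1-h/n)}.$$
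With probability $1-o(1)$, $\rho_n$ varies by at most $\Lambda$ on every interval of length one, so we may round $h$ to an integer at that cost. Finally, $S_b-S_{b+h}\ge V(h)-3\Lambda h/\sqrt H$. All the errors incurred are $O(\Lambda^{-4}\sqrt h)$, so $\mathcal E^+$ holds. $\square$

We use Lemma 5(ii) in sequence. Suppose that cuts with reach $H$ are selected as they are made, and that they are more than $H$ apart. List their events $\mathcal E^-,\mathcal E^+$ in order. The earlier events are determined by the quantities conditioned on for each later one. Hence the indicators dominate independent Bernoulli trials with success probability $1-e^{-x}-o(1)$.

Now let Assumption 1 hold. Put $\eta_p=\lfloor T\nu_p\rfloor$, $\eta_0=0$, $\eta_{N+1}=T$ and $K=\sqrt{\log\Lambda}$. Call a segment *active* if its ends are within $K\kappa^{-2}$ of $\eta_p$ and $\eta_q$ for some $q\ge p+2$. The next lemma is essentially due to Bai (1997).

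**Lemma 6.** *With probability tending to one, every active segment $I$ has $M(I)\ge c\kappa\sqrt T$, and its cut is within $K\kappa^{-2}$ of some $\eta_r$ with $p<r<q$.*

**Proof.** Divided by $\kappa\sqrt T$, the signal part of $\mathbb Y_I$ converges uniformly in rescaled time to a nonzero function that vanishes at both ends. Between jumps, this function has the form $Ae^{v/2}+Be^{-v/2}$ in the log-odds $v$. Its absolute value is thus strictly convex in $v$ wherever it is nonzero. So its maximisers are jump points, and its one-sided derivatives there are nonzero.

On $\Omega$, the noise part is $o(\kappa\sqrt T)$. Hence $M(I)\ge c\kappa\sqrt T$, and the cut $b$ is within $o(T)$ of such a maximiser $\eta_r$. Moving from $\eta_r$ to $b$ reduces the absolute signal part by at least $c\kappa|b-\eta_r|/\sqrt T$. It changes the noise part by at most
$$C|\Sigma|/\sqrt T+C\sqrt\Lambda\,|b-\eta_r|/T,$$
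where $\Sigma$ is the sum of the $Z_t$ between $\eta_r$ and $b$. Therefore $|\Sigma|\ge c\kappa|b-\eta_r|$. By the Hájek–Rényi inequality, the probability that this holds for some $b$ with $|b-\eta_r|>K\kappa^{-2}$ is $O(1/K)$. $\square$

We now prove Theorem 2. Cut the active segments first. By Lemma 6, with probability tending to one the first $N$ cuts are accepted and, arranged in order, satisfy $|\widehat\eta_p-\eta_p|\le K\kappa^{-2}$. Their sizes are of order $T$, and $|\theta|\le C\kappa$ on $\Omega$, so they have reach $H=\kappa^{-2}$. We work on the $\mathcal F_N$-measurable event that the cuts are accepted, so located and of this reach. There $\widehat N\ge N$, with equality exactly when $M(J_p)\le\zeta$ for all the segments $J_p=(\widehat\eta_p,\widehat\eta_{p+1}]$, $0\le p\le N$.

As $\widehat N$ is nonincreasing in $\zeta$, the cases $\tau=0$ and $\tau=\infty$ follow from the others. So let $0<\tau<\infty$. Then $\zeta^2\sim2\log\Lambda$.

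*Upper bound.* Apply Lemma 5(ii) on both sides of each $\widehat\eta_p$, with $h_1=\Lambda^{10}$ and $h_2=H/\Lambda^{10}$, so that $x=2\beta\tau$. On $\Omega$, Lemma 4(i) shows that any one of these $2N$ events makes some $M(J_p)$ exceed $\zeta$. Hence $\limsup\mathbf P(\widehat N=N)\le e^{-4\beta N\tau}$.

*Lower bound.* On $J=J_p$, the mean is constant apart from at most $2KH$ points. The signal part of $W_J$ is therefore bounded by the concave function
$$\psi=C\kappa\min(h_J,KH).$$
We divide the points $t\in J$ into three classes, writing $h=h_J(t)$.

(a) Either $h\ge\Lambda^{10}H$, or the nearer end of $J$ is $0$ or $T$. The signal part of $\mathbb Y_J(t)$ is $O(K\Lambda^{-5})$ in the first case and $O(K/(\kappa\sqrt T))$ in the second. Apply Lemma 4(ii) to compare both $J$ and $J^0=(\eta_p,\eta_{p+1}]$ with their intersection. This gives $|\mathbb Y_J(t)-\mathbb Y_{J^0}(t)|\le1/\Lambda$ on $\Omega$. The segment $J^0$ is deterministic and $\lambda_1(\zeta)\Lambda\to0$. By (1), the probability of an exceedance in this class tends to zero.

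(b) $H/\Lambda^{10}<h<\Lambda^{10}H$. Here $\psi/g_J\le C\sqrt K$. By Lemmas 1 and 3(iii) and by (1), an exceedance has probability at most
$$C\lambda_3(\zeta-C\sqrt K)\log\Lambda=\Lambda^{-1+o(1)}.$$

(c) $h\le H/\Lambda^{10}$, and the nearer end is a cut, with sign $\sigma$. By Lemma 5(i), on $\Omega$ only $-\sigma\mathbb Y_J$ can exceed $\zeta$. Also $\psi/g_J\le C\Lambda^{-5}$. By Lemma 3(iii) and (2), the event that $-\sigma\mathbb Y_J\le\zeta$ throughout this range has conditional probability at least $e^{-2\beta\tau}-o(1)$. Conditioning on that event only adds a barrier that keeps zero admissible. So Lemma 3(iii) gives the same bound at the other end of $J$. Different segments are conditionally independent, and hence all $2N$ events hold with probability at least $e^{-4\beta N\tau}-o(1)$.

Together, (a)–(c) give $\liminf\mathbf P(\widehat N=N)\ge e^{-4\beta N\tau}$. $\square$

**Proof of Proposition 1.** Take $f=0$, fix $u\in(0,1)$, and choose $z\to\infty$ with $2\lambda_1(z)\Lambda=u^{-1/2}$. By (1), the probability that $|\mathbb Y_{(0,T]}|$ exceeds $z$ within $T^u$ of an end is at most $\sqrt u+o(1)$. By (2), with rounding as in Lemma 5, it exceeds $z$ elsewhere with probability $1-e^{-(1-u)/\sqrt u}-o(1)$. So, for small $u$, the first cut has reach $T^u$ with probability close to one.

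For any fixed $\tau$, we may increase $\zeta$ until $\lambda_3(\zeta)\Lambda=\tau$. Lemma 5(ii) with $x=u\tau$ and Lemma 4(i) then bound the remaining probability that $M(I)\le\zeta$ by $e^{-u\tau}+o(1)$. Let $\tau\to\infty$, and then $u\to0$. $\square$

## Appendix C. The proof of Theorem 3

We may take $f=0$. Put
$$\lambda=\lambda_3(\zeta),\qquad D=\lceil e^{5\lambda\Lambda}\rceil,\qquad R=\Lambda^{10}D.$$
The assumptions give $\zeta^2\le3\log\Lambda$ and $\lambda^2\Lambda\to0$, and so
$$\lambda\Lambda\to\infty,\qquad\lambda\log R\to0,\qquad\log R=o(\Lambda).\tag{5}$$
For $0\le u<1$, the limit variable has distribution function $e^{-\ell(1-u)}$. The theorem therefore follows from Lemmas 7 and 8.

**Lemma 7.** *If $0<u'<u<1$, then*
$$\liminf\mathbf P\{\log(1+\widehat N)\ge2u'\lambda\Lambda\}\ge1-e^{-\ell(1-u)}.$$

**Proof.** The event holds if $\widehat N\ge D$. On $\Omega\cap\{\widehat N<D\}$ we have two deterministic facts.

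(A) Let $b$ be $0$ or an accepted cut. If $|S_{b+h}-S_b|>(\zeta+1/\Lambda)\sqrt h$ and $b+Rh\le T$, then there is an accepted cut in $(b+h/R,\,b+Rh)$. Otherwise the terminal segment containing $b+h$ would have $M>\zeta$, by Lemma 4(i).

(B) If an accepted cut is farther than $DH$ from $0$ and $T$, then it is within $DH$ of an accepted cut of size at least $H$. Indeed, as long as the current cut has size below $H$, move to the nearer end of the segment that it splits. That end is an earlier accepted cut, so there are fewer than $D$ moves, each shorter than $H$.

For $H\ge1$, form a set $\mathcal C(H)$ as the cuts are made. Include each accepted cut with reach $H$ that is farther than $H$ from those already included.

*One step.* Fix $x>0$ and suppose that $H^*=He^{-x/\lambda}\ge1$. Use Lemma 5(ii) with $h_1=R^3H^*$ and $h_2=H/R^2$ on both sides of each member of $\mathcal C(H)$. By (5), the outcomes dominate independent trials with success probability $1-e^{-x}-o(1)$, uniformly in $H$.

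By (A), each success gives an accepted cut on the corresponding side, at a distance between $R^2H^*$ and $H/R$. These cuts and the members of $\mathcal C(H)$ are more than $R^2H^*$ apart, and at least $H/2$ from $0$ and $T$. By (B), each is within $(D+1)H^*$ of a member of $\mathcal C(H^*)$. Since $2(D+1)<R^2$, those members are distinct. Thus, on $\Omega\cap\{\widehat N<D\}$,
$$|\mathcal C(H^*)|\ge|\mathcal C(H)|+\text{number of successes}.\tag{6}$$

*The start.* Consider the integers whose distance from the nearer of $0$ and $T$ lies between $R^2T^u$ and $T/R^2$. By (1), (2) and (5), with rounding as in Lemma 5, $|\mathbb Y_{(0,T]}|$ exceeds $\zeta+2/\Lambda$ at one of them with probability $1-e^{-\ell(1-u)}-o(1)$. In that case Lemma 4(i), (A) and (B) show that $\mathcal C(T^u)$ is not empty.

Fix an integer $r$, and make $r$ steps with a large fixed $x$. Except with probability $re^{-x}+o(1)$, the first trial of every step succeeds, and (6) gives $|\mathcal C(H)|\ge r$. At this point $\log H=u\Lambda-rx/\lambda=(u-o(1))\Lambda$.

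*Growth.* Continue with steps in which $x=\varepsilon$ is small. The success probability is eventually at least $p=\varepsilon(1-\varepsilon)$. Put $q=1+2(1-\varepsilon)p$. Suppose that the set has at least $rq^i$ members after $i$ of these steps. Apply the Chernoff bound to the first $2\lceil rq^i\rceil$ trials of the next step. By (6), the next set has at least $rq^{i+1}$ members, except with probability $\exp(-\varepsilon^2prq^i)$. The sum of these probabilities over $i$ tends to zero as $r\to\infty$.

We can make $(u-o(1))\lambda\Lambda/\varepsilon$ such steps before $H$ falls below one. Outside the exceptional events, therefore,
$$\log\widehat N\ge(u-o(1))\lambda\Lambda\,\frac{\log q}{\varepsilon}.$$
As $\varepsilon\to0$, $(\log q)/\varepsilon\to2$. Choose $\varepsilon$ small, then $r$ large, and then the initial $x$ large. $\square$

**Lemma 8.** *If $0<u\le1$ and $u'>u$, then*
$$\liminf\mathbf P\{\log(1+\widehat N)\le2u'\lambda\Lambda\}\ge e^{-\ell(1-u)},$$
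*where the right side is read as $1$ when $u=1$.*

**Proof.** We consider only accepted cuts of segments with fewer than $D$ ancestors. We attribute each to an earlier cut or to the root, and then bound a weighted count.

*Sources.* Let $b$ be such a cut of $I=(s,e]$, with size $h$. Call it *regular* if $|I|\ge Rh$. Its *source* $I'=(s',e']$ is found by going up through the ancestors, starting with $I$ itself.

- If the cut is regular and $h=b-s$, stop at the first segment that is the root or whose left end exceeds that of its parent by more than $h/R^2$. Then $s-s'\le Dh/R^2\le h/R$. The case $h=e-b$ is symmetric.
- If the cut is irregular, stop at the first segment that is the root or is shorter than its parent by more than $h/R^2$. Then $|I'|-|I|\le h/R$.

By Lemma 4(i) in the first case and Lemma 4(ii) in the second, on $\Omega$,
$$|\mathbb Y_{I'}(b)|>\zeta-1/\Lambda.\tag{7}$$
If $I'$ is the root, call $b$ a *founder*. Otherwise, call the cut that created $I'$ the *predecessor* of $b$. By construction, the predecessor has size at least $h/R^2$. Following predecessors from any cut leads to its founder.

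*Cuts with a common source.* Let $L=\tfrac12\log R$. Group the regular cuts with source $I'$, at a given end, by their distance $h'$ from that end, using the blocks $[e^{iL},e^{(i+1)L})$, $i\ge0$. Note that $h\le h'\le2h\le2|I'|/R$. The segment of such a cut covers all distances from $h'/R$ to $Rh'/2$. If two cuts fell in one block, each would thus be interior to the segment of the other, which is impossible in a tree of splits. So each block holds at most one cut.

An irregular cut with source $I'$ has size in $(|I'|/(2R),\,|I'|/2]$, and its segment covers more than half of $I'$. Two such cuts would have nested segments. The later segment would be shorter than $I'$ by at least the earlier size, so the later size would be at least $R$ times the earlier one. This is impossible, so there is at most one irregular cut.

*Weights.* Fix a small $\varepsilon\in(0,1/2)$, put $\gamma=2(1+\varepsilon)\lambda$, and give a cut of size $h$ the weight $h^\gamma$. By (5), $R^\gamma\to1$.

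Let $I'$ be created by a cut of size $H$ and sign $\sigma$, and measure distances from that cut. Define $Q(I')$ as the sum of the following terms.

1. For each block with $e^{iL}\le2R^2H$, include $e^{\gamma(i+1)L}$ if $|\mathbb Y_{I'}|>\zeta-1/\Lambda$ at some distance in the block not exceeding $2|I'|/R$. When $e^{(i+1)L}\le H/R$, use $-\sigma\mathbb Y_{I'}$ in place of $|\mathbb Y_{I'}|$.
2. Include $(R^2H)^\gamma$ if $|\mathbb Y_{I'}(t)|>\zeta-1/\Lambda$ for some $t$ with $h_{I'}(t)\ge|I'|/(2R)$.

By (7) and Lemma 5(i), on $\Omega$ the total weight of the cuts with source $I'$ is at most $Q(I')$.

Condition on $\mathcal F_k$, where the $k$th cut creates $I'$. By Lemma 1, Lemma 3(iii) with $\psi=0$, and (1), an exceedance of a given sign in a given block has probability at most $(1+o(1))\lambda L$. Both signs are used in only $O(1)$ blocks. The event in the second term has probability $O(\lambda\log R)$. Summing the geometric series, and using (5), we obtain
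$$\mathbb E\{Q(I')\mid\mathcal F_k\}\le\{\lambda/\gamma+o(1)\}H^\gamma.$$
So the two segments created by a cut have a total expected $Q$ of at most $H^\gamma/(1+\varepsilon/2)$.

*Counting.* Let $X$ be the total weight of the cuts under consideration whose founder has size at most $T^u$. Whether the $k$th cut is counted is $\mathcal F_k$-measurable, and the predecessor of a counted cut is also counted. The calculation above, with both ends and both signs, bounds the weight of the counted founders on $\Omega$ by a variable with mean at most $CT^{u\gamma}$. Since $X\le T^{1+\gamma}$,
$$\mathbb EX\le CT^{u\gamma}+\frac{\mathbb EX}{1+\varepsilon/2}+T^{1+\gamma}\mathbf P(\Omega^c).$$
Hence $\mathbb EX\le CT^{u\gamma}/\varepsilon$. By Markov's inequality and (5), with probability tending to one,
$$X\le\exp[\{2u(1+\varepsilon)+\varepsilon\}\lambda\Lambda]<D.\tag{8}$$

By (7), a founder of size above $T^u$ requires $|\mathbb Y_{(0,T]}|$ to exceed $\zeta-1/\Lambda$ farther than $T^u$ from both ends. By (2), with probability at least $e^{-\ell(1-u)}-o(1)$ there is no such founder. In that case every cut under consideration is counted, with weight at least one. By (8) there are fewer than $D$ of them, so no accepted cut lies any deeper. Thus $\widehat N\le X$, and the lemma follows on taking $\varepsilon$ small. $\square$
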